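# On the Mediator Distributions for Which Randomized Interventional Indirect Effects Detect Mediation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miles (2023) showed that the randomized interventional indirect effect can be nonzero when no individual has an indirect effect, and can have the wrong sign when all individual indirect effects agree. His counterexamples have a binary mediator. I ask which mediator distributions admit such counterexamples, and give a necessary and sufficient condition. The normal linear model admits none when individual responses obey a one-sided Lipschitz condition. There, the product of coefficients satisfies all three of Miles's criteria, with exposure-induced confounding and without cross-world independence, although even the sign of the natural indirect effect may be unidentified. The answer depends on the tails of the mediator. For heterogeneous linear responses and elliptical errors I find the exact threshold, which is an exponential tail for one mediator and a Poisson-type tail for two or more.

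## 1 Introduction

The natural indirect effect (NIE) of Robins and Greenland (1992) and Pearl (2001) is an average of individual indirect effects. Its usual identification rests on a cross-world independence assumption, which generally fails when a confounder of the mediator and outcome is affected by the exposure. The randomized interventional indirect effect, $\mathrm{NIE}^{\mathrm R}$, replaces each person's counterfactual mediator by a random draw and is identified without that assumption (Didelez et al., 2006; VanderWeele et al., 2014). In linear regression models it is the product of coefficients of Baron and Kenny (1986).

Miles (2023) proposed the sharper null, sharp null, and monotonicity criteria for a measure of mediation, and showed that the $\mathrm{NIE}^{\mathrm R}$ fails all three. He also gave assumptions that restore some of them. Those shown to restore all three do so by equating the $\mathrm{NIE}^{\mathrm R}$ with the NIE, which leaves no reason to prefer the former.

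The gap between the two effects is a covariance of individual responses (Yu et al., 2024). For linear models this was noted by Kenny et al. (2003) and Glynn (2012). Other work changes the estimand (Díaz, 2024), bounds natural effects (Robins and Richardson, 2010; Levis and Bonvini, 2026), or identifies them through added structure (Andrews and Didelez, 2021; Nabi and Benkeser, 2026).

I keep the estimand and ask a different question: **for which distributions of the mediator do the counterexamples exist?** To my knowledge this has not been studied. One might expect the distribution to be irrelevant. A counterexample seems to need only one group whose mediator responds to the exposure and a second group whose outcome responds to the mediator. However, in the absence of confounding, the second group must have the same mediator distribution under exposure as everyone else. Its mediators do not move, so a multiple of that distribution must fit underneath the mediator distribution of the unexposed. A shifted normal density does not fit underneath the original at any scale.

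This observation concerns only the weakest criterion, and the article develops it into an answer for all three. Section 2 fixes notation. Section 3 shows that the criteria hold in the normal linear model, where the NIE remains unidentified. Section 4 characterizes the mediator distributions at which each criterion holds, and Section 5 evaluates the characterization for heterogeneous linear responses. Section 6 considers how much the criteria guarantee in practice, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notation and estimands

Let $A\in\{a^*,a\}$ be the exposure, $L$ a possibly empty vector of exposure-induced confounders, $M$ a mediator with values in a closed set $\mathcal M\subseteq\mathbb R^d$, and $Y$ a real outcome. I work within one stratum of baseline covariates. A criterion that holds in every stratum also holds for the averaged effect.

Write
$$L_1=L(a),\qquad M_1=M(a),\qquad M_0=M(a^*),\qquad F(m)=Y(a,m).$$
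The jointly measurable random function $F$ is an individual's *response*, and
$$D=F(M_1)-F(M_0)$$
is that individual's indirect effect. Let $p$ and $q$ be the laws of $M$ given $A=a$ and $A=a^*$. Let $\lambda$ be the law of $L$ given $A=a$, and $p_\ell$ the law of $M$ given $A=a$ and $L=\ell$. Under Assumption 1 below,
$$\mathrm{NIE}=E(D),\qquad \mathrm{NIE}^{\mathrm R}=\int E\{F(m)\}\,d(p-q)(m).$$
I consider only populations with $\int E|F(m)|\,d(p+q)(m)<\infty$.

### 2.2 Causal assumptions

I use the standard identifying assumptions of the single-world (FFRCISTG) model of Robins (1986).

**Assumption 1.** $(L_1,M_1,F(M_1))$ has the law of $(L,M,Y)$ given $A=a$, and $M_0\sim q$.

**Assumption 2.** $F(m)\perp\!\!\!\perp M_1\mid L_1$ for each $m$.

Some results use the joint version of the latter.

**Assumption 3.** $F\perp\!\!\!\perp M_1\mid L_1$.

None of these restricts the dependence between $M_0$ and $F$. For affine responses on $\mathbb R^d$, Assumptions 2 and 3 are equivalent. Indeed, if $F(m)=U+B^\top m$, Assumption 2 factorizes the conditional characteristic function of $\{(U,B),M_1\}$ whenever its first argument has the form $(t,tm)$, and such points are dense.

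### 2.3 The indirect effect measure criteria

The following definitions are due to Miles (2023). I read "every individual" as "almost surely."

- The *sharper null* says that each individual either has $M_1=M_0$ or has $Y(a',\cdot)$ constant for both exposure levels $a'$.
- The *sharp null* says that $Y(a',M_1)=Y(a',M_0)$ for every individual and both $a'$.
- *Mediational monotonicity* replaces this equality by $\le$ for everyone, or by $\ge$ for everyone.

A measure satisfies a null criterion if it vanishes under that null. It satisfies the monotonicity criterion if, under mediational monotonicity, it is correspondingly $\le0$ or $\ge0$. The monotonicity criterion implies the sharp null criterion, which implies the sharper null criterion.

My positive results use these hypotheses only at $a'=a$. My counterexamples have $Y(a^*,m)=0$, so they satisfy the hypotheses at both levels. They also satisfy Assumption 3 and belong to the FFRCISTG model.

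## 3 Indirect effects in the normal linear model

Let $\mathcal M=\mathbb R^d$, and suppose the observed data satisfy
$$q=\mathcal N(\mu,\Sigma),\qquad p=\mathcal N(\mu+\theta,\Sigma),\tag{1}$$
$$Y\mid A=a,L,M\ \sim\ \mathcal N\{h(L)+\beta^\top M,\ \sigma^2\},\tag{2}$$
where $\Sigma$ is positive definite, $\sigma>0$, and each $p_\ell$ has full support. These conditions restrict only the observed law. Individual effects need not be linear or constant. I impose the following regularity condition.

**Assumption 4.** For some constant $K$, almost surely, $F(m)+K(m_1+\dots+m_d)$ is nondecreasing in each coordinate of $m$.

This covers responses with a common Lipschitz bound, which may rise for some people, fall for others, and be flat over long stretches. It also covers all nondecreasing responses, including step functions.

**Theorem 1.** *Under Assumptions 1, 2, and 4 and conditions (1) and (2), $\mathrm{NIE}^{\mathrm R}=\beta^\top\theta$, and*
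$$\beta^\top\theta>0\ \Rightarrow\ \Pr(D>0)>0,\qquad \beta^\top\theta<0\ \Rightarrow\ \Pr(D<0)>0.$$
*Hence the $\mathrm{NIE}^{\mathrm R}$ satisfies all three criteria.*

Proofs are in the supporting materials. The idea is to examine people for whom both $\beta^\top M_1$ and the outcome residual are large. If $D\le0$, each of them must have a large $\beta^\top M_0$, an even larger residual at $M_0$, or a very distant $M_0$. When $\beta^\top\theta>0$, these three possibilities together have too little probability. This use of the tails is related to identification at infinity in selection models (Chamberlain, 1986; Heckman, 1990).

When $L$ is empty, the outcome need not be normal, and no common bound on the responses is needed.

**Theorem 2.** *Suppose $L$ is empty, Assumptions 1 and 3 and condition (1) hold, and each individual's response is uniformly continuous. Suppose also that $E(Y\mid A=a,M)=\alpha+\beta^\top M$ and that $E(|Y-\alpha-\beta^\top M|\mid A=a,M)$ is bounded. Then the conclusions of Theorem 1 hold.*

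The next result shows that these theorems do not work by identifying the NIE. It also shows that Theorem 1 fails if either the normality of the mediator or Assumption 4 is removed.

**Proposition 1.** *Let $L$ be empty and $Y\mid A=a,M\sim\mathcal N(\beta^\top M,1)$.*

*(a) Let $d=1$, $q=\mathcal N(0,1)$, and $p=\mathcal N(\theta,1)$. There are two observationally equivalent populations that satisfy the conditions of Theorems 1 and 2 and have $\mathrm{NIE}=\beta\theta\pm c$, where $c>0$ is an absolute constant.*

*(b) Let $d=1$. Let $q$ have a finite mean and a Lipschitz log density, as the logistic distribution does, and let $p$ be $q$ shifted by $\theta$. For each $\beta>0$ and all small $\theta>0$, some population with nondecreasing responses satisfies the sharp null and has $\mathrm{NIE}^{\mathrm R}=\beta\theta>0$.*

*(c) Let $d=2$, $\mu=0$, and $\Sigma=I$ in (1), with $\beta=(\beta_1,0)$ and $\theta=(\theta_1,0)$. If responses are unrestricted, then for all $\beta_1,\theta_1$ some population satisfies the sharp null and has $\mathrm{NIE}^{\mathrm R}=\beta_1\theta_1$.*

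## 4 Indirect effects under an arbitrary mediator distribution

Fix any law of $(A,L,M)$, and write $\Delta(f)=\int f\,d(p-q)$. Let $\mathcal F$ be a nonempty class of continuous, $(p+q)$-integrable functions on $\mathcal M$, closed under multiplication by real numbers. Assume that $\mathcal F$ is a countable union of sets that are compact under locally uniform convergence and on which $\Delta$ is continuous. Examples are:

- all functions on a finite $\mathcal M$;
- any finite-dimensional space of continuous integrable functions;
- all Lipschitz functions, when $p$ and $q$ have finite means.

Say that a criterion *holds for $\mathcal F$* if the $\mathrm{NIE}^{\mathrm R}$ satisfies it across all populations that have the given law of $(A,L,M)$, obey Assumptions 1 and 3, and have $F\in\mathcal F$.

For each criterion, let $R_f(m)$ be the set of values of $M_0$ that its hypothesis permits to a person with $M_1=m$ and nonconstant response $f$:

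| Criterion | $R_f(m)$ |
|---|---|
| Sharper null | $\{m\}$ |
| Sharp null | $\{m':f(m')=f(m)\}$ |
| Monotonicity (with $D\le0$) | $\{m':f(m')\ge f(m)\}$ |

For a Borel function $\varphi:\mathcal M\to[0,\infty]$, define
$$\varphi_f(m)=\inf\{\varphi(m'):m'\in R_f(m)\}.$$

**Theorem 3.** *A criterion holds for $\mathcal F$ if and only if there is a $\varphi$ with $\int\varphi\,dq<\infty$ such that, for $\lambda$-almost every $\ell$,*
$$\int\varphi_f\,dp_\ell=\infty\quad\text{for every }f\in\mathcal F\text{ with }\Delta(f)>0.\tag{3}$$

Thus, each criterion is equivalent to a moment condition on the observed mediator. Some moment must be finite under $a^*$ and infinite under $a$, even after each mediator value is moved to the most favorable point that the hypothesis permits. The proof uses a separation argument of the kind in Strassen (1965). The form of (3) parallels Fuglede's (1957) description of exceptional families of measures.

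**Corollary 1.** *Suppose $\Delta$ is not identically zero on $\mathcal F$.*

*(a) If $p_\ell\le N(\ell)\,q$ with $N(\ell)<\infty$ on a set of positive $\lambda$-probability, all three criteria fail. When $L$ is empty, the sharper null criterion holds if and only if there is no constant $N$ with $p\le Nq$.*

*(b) Let $L$ be empty. The sharp null criterion fails if, for some $f\in\mathcal F$ with $\Delta(f)>0$, the law of $f(M)$ under $p$ is at most a constant times its law under $q$.*

By (a), with unrestricted responses, counterexamples exist for every finite-valued mediator with $p\ne q$ and $q$ positive at every level. By (b), the linear regression in Section 3 matters. For distinct nondegenerate normal $p$ and $q$, a compactly supported bump $f$ shows that the sharp null criterion fails for the class of all Lipschitz responses.

## 5 Heterogeneous linear responses

Now let $\mathcal M=\mathbb R^d$ and let $\mathcal F$ be the affine functions, so that $F(m)=U+B^\top m$ with arbitrarily distributed coefficients. Let $\theta$ be the mean of $p$ minus the mean of $q$. Then $\mathrm{NIE}^{\mathrm R}=E(B)^\top\theta$. All criteria hold trivially when $\theta=0$, so assume $\theta\ne0$. The three sets $R_f(m)$ are now a point, a hyperplane, and a half-space.

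**Theorem 4.** *Let $q=\mathcal N(\mu,\Sigma_0)$ and $p_\ell=\mathcal N\{\nu(\ell),\Sigma_1\}$, with both covariance matrices positive definite.*

*(a) Let $L$ be empty. The sharp null and monotonicity criteria each hold if and only if $\Sigma_1-\Sigma_0$ is positive semidefinite. The sharper null criterion fails if and only if $\Sigma_0-\Sigma_1$ is positive semidefinite and has $\theta$ in its column space.*

*(b) For general $L$, all three criteria hold if $\Sigma_1-\Sigma_0$ is positive definite, and all three fail if it is negative definite.*

This separates the two obstacles studied by Miles. Consider a scalar normal mediator with the same variance in both arms. The absence of cross-world independence alone produces no counterexample. Now add a confounder $L$ that is jointly normal and correlated with $M$. The conditional variance $\Sigma_1$ falls below the marginal variance $\Sigma_0$, and all three criteria fail. The failure requires $B$ to depend on $L_1$, since otherwise $B\perp\!\!\!\perp M_1$ and part (a) applies.

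The next theorem determines how far the mediator can depart from normality.

**Theorem 5.** *Let $L$ be empty. Let $q$ be the law of $\mu+\Sigma^{1/2}Z$, with $\Sigma$ positive definite, and let $p$ be $q$ shifted by $\theta\neq0$. Suppose $Z$ has a finite mean and density $\exp\{-\psi(|z|)\}$, where $\psi$ is nondecreasing and continuously differentiable on $[0,\infty)$ and $\psi'$ is eventually monotone. Then exactly the following criteria hold.*

| Growth of $\psi'(r)$ as $r\to\infty$ | Example | $d=1$ | $d\ge2$ |
|---|---|---|---|
| Bounded | Student's $t$ | None | None |
| Unbounded and $O(\log r)$ | $\psi'(r)=\log(1+r)$ | All three | Sharper null only |
| Not $O(\log r)$ | Normal | All three | All three |

The threshold changes with dimension for the following reason. With several mediators, a person can move along a level set of their own response without any effect on the outcome. People with different slopes can then occupy different parts of the tail of $q$. This provides polynomially more room, which absorbs a small shift exactly when $\psi'(r)=O(\log r)$.

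That rate corresponds to tails of order $e^{-cr\log r}$, the lightest that a non-normal infinitely divisible law can have. The criteria therefore characterize the normal distribution.

**Corollary 2.** *In Theorem 5, let $d\ge2$ and let $Z$ be infinitely divisible. The sharp null criterion holds if and only if $Z$ is normal.*

## 6 Interpretation of the $\mathrm{NIE}^{\mathrm R}$ in practice

Under the conditions of Section 3, a positive product of coefficients implies that some individuals have a positive indirect effect. If mediational monotonicity is also assumed, in an unspecified direction, then the NIE is positive. Without monotonicity, Proposition 1(a) shows that the NIE may still be negative. No such guarantee follows for the three-level adherence measure in Miles's HIV example, to which Corollary 1(a) applies under positivity.

The criteria do not say how many individuals have an indirect effect. In the simplest case there is a sharp bound.

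**Proposition 2.** *Let $d=1$, let $L$ be empty, and let $F(m)=U+Bm$ satisfy Assumptions 1 and 3. Put $\pi=\Pr(B\ne0)$. Then*
$$\Pr(D\ne0)\ \ge\ \sup_S\{\pi p(S)-q(S)\},$$
*where $S$ ranges over Borel sets. The bound is attained for every $p$, $q$, and law of $(U,B)$.*

For a normal mediator shifted by $\delta>0$ standard deviations, the bound is
$$\pi\,\Phi\Big(\frac{\log\pi}{\delta}+\frac\delta2\Big)-\Phi\Big(\frac{\log\pi}{\delta}-\frac\delta2\Big).$$
With $\pi=1/2$, this is about $0.095$ at $\delta=1$ and about $10^{-5}$ at $\delta=0.2$. A large shift thus guarantees a substantial amount of mediation, whereas a small shift guarantees very little.

## 7 Discussion

Whether the $\mathrm{NIE}^{\mathrm R}$ satisfies the indirect effect measure criteria depends on the distribution of the mediator, and Theorem 3 describes that dependence exactly. For discrete mediators with finitely many levels and positivity, the negative conclusion of Miles (2023) holds at every nontrivial distribution. In the normal linear model with regular responses it is reversed. There the $\mathrm{NIE}^{\mathrm R}$ is identified and satisfies all three criteria, while the NIE is not identified.

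The positive results have two limitations. Regularity of individual responses is an assumption about counterfactuals, although it does not link the two exposure levels. Also, tail conditions cannot be verified from a finite sample without a model. Replacing $q$ by $(1-\epsilon)q+\epsilon p$ restores the counterexamples for every $\epsilon>0$. A measure can therefore satisfy the criteria exactly while guaranteeing little, and quantitative statements such as Proposition 2 are a useful supplement to them.

# Supporting materials

## S1 Conventions

I write $\bar\Phi=1-\Phi$, $\langle x\rangle$ for the fractional part of $x$, and $C$ for a finite constant that may change from line to line.

**Completing a counterexample.** It suffices to construct $(L_1,M_1,F,M_0)$ with the prescribed laws of $(L_1,M_1)$ and $M_0$ and with $F\perp\!\!\!\perp M_1\mid L_1$. Draw $L(a^*)$ given $M_0$ from the prescribed conditional law. On an enlarged probability space, write
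$$M_1=g_1(L_1,U_1),\qquad F=g_2(L_1,U_2),\qquad M_0=g_0\{L(a^*),U_0\},$$
where $L_1,U_1,U_2$ are independent and $U_0\perp\!\!\!\perp L(a^*)$. Define $M(a,\ell)$, $Y(a,\ell,\cdot)$, and $M(a^*,\ell)$ by substituting $\ell$ in these equations. Set $Y(a^*,\ell,m)=0$ and draw $A$ independently. Then $A$, $L(a')$, $M(a',\ell)$, and $Y(a',\ell,m)$ are mutually independent for each $(a',\ell,m)$, as the FFRCISTG model requires.

**Measurability.** I use Propositions 7.47, 7.48, and 7.50 of Bertsekas and Shreve (1978). They state that lower semianalytic functions, which include Borel functions, remain lower semianalytic under partial minimization over analytic sets and under integration against Borel kernels. They also provide universally measurable $\epsilon$-minimizers. These results apply because $\{(f,m,m'):m'\in R_f(m)\}$ is closed in $C(\mathcal M)\times\mathcal M^2$.

## S2 Proofs

### Proof of Theorem 1

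By translation and scaling, take $\mu=0$ and $\sigma=1$. Put $\varepsilon(m)=F(m)-h(L_1)-\beta^\top m$. By (2), $\varepsilon(M_1)$ is standard normal and independent of $(L_1,M_1)$. With $K'=d(|K|+|\beta|+1)$, Assumption 4 gives
$$\varepsilon(m)\le\varepsilon(m')+K'\eta\quad\text{whenever }m'-m\in[0,\eta]^d.\tag{4}$$

Fix $m$ and let $Q=m+[0,\eta]^d$. Assumption 2, full support, and (4) give
$$\Pr\{\varepsilon(m)>z\mid L_1\}=\Pr\{\varepsilon(m)>z\mid L_1,M_1\in Q\}\le\bar\Phi(z-K'\eta).$$
The cube $m-[0,\eta]^d$ similarly gives the lower bound $\bar\Phi(z+K'\eta)$. Letting $\eta\to0$ shows that $\varepsilon(m)$ is standard normal given $L_1$. By Assumption 2, it is therefore independent of $M_1$. In particular, $\mathrm{NIE}^{\mathrm R}=\beta^\top\theta$.

Suppose that $\tau=\beta^\top\theta>0$ and $D\le0$ almost surely. Put $s^2=\beta^\top\Sigma\beta$, $\delta=\tau/4$, and $\eta=\delta/K'$. For $t\ge1$, let $x=t^{1/3}$ and
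$$\Gamma_t=\eta\mathbb Z^d\cap[-t^2-\eta,\ t^2+\eta]^d.$$
By (4), every $m$ with $|m|\le t^2$ satisfies $\varepsilon(m)\le\max_{g\in\Gamma_t}\varepsilon(g)+\delta$.

The event $\{\beta^\top M_1\ge st+\tau,\ \varepsilon(M_1)\ge x\}$ has probability $\bar\Phi(t)\bar\Phi(x)$. On this event, $D\le0$ implies
$$\beta^\top M_0+\varepsilon(M_0)\ge st+\tau+x.$$
Hence $|M_0|>t^2$, or $\varepsilon(g)>x+\delta$ for some $g\in\Gamma_t$, or $\beta^\top M_0\ge st+\tau/2$. Using $\varepsilon(g)\perp\!\!\!\perp M_1$ for the second case,
$$\bar\Phi(t)\bar\Phi(x)\le\Pr(|M_0|>t^2)+|\Gamma_t|\,\bar\Phi(t)\bar\Phi(x+\delta)+\bar\Phi\{t+\tau/(2s)\}.$$
Divide by the left side and use $\bar\Phi(u+v)\le e^{-uv}\bar\Phi(u)$ for $u,v\ge0$. For some $c>0$,
$$1\le e^{-ct^4+O(t^2)}+O(t^{2d})\,e^{-\delta t^{1/3}}+e^{-\tau t/(2s)+O(t^{2/3})}.$$
The right side tends to zero as $t\to\infty$, a contradiction.

If $\tau<0$, apply this argument to the mediators $-M_1,-M_0$ and the response $m\mapsto-F(-m)$. This transformation preserves Assumption 4 and $\beta$, and changes the signs of $\theta$ and $D$. ∎

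### Proof of Theorem 2

By an affine change of the mediator, take $\mu=0$ and $\Sigma=I$. Put $\varepsilon(m)=F(m)-\alpha-\beta^\top m$. By Assumption 3, for almost every $m$, $F(m)$ has the law of $Y$ given $A=a$ and $M=m$. Thus $\mathrm{NIE}^{\mathrm R}=\beta^\top\theta$, and $E|\varepsilon(m)|\le C$ for almost every $m$. Continuity and Fatou's lemma extend this bound to all $m$.

*Step 1: $\varepsilon(m)=o(|m|)$ almost surely.* Let $G_k$ be a finite $1/k$-net of $\{1\le|m|\le2\}$. Since
$$\sum_{j\ge1}\sum_{g\in G_k}2^{-j}E|\varepsilon(2^jg)|<\infty,$$
we have $2^{-j}\max_{g\in G_k}|\varepsilon(2^jg)|\to0$ almost surely. Uniform continuity gives $|\varepsilon(m)-\varepsilon(m')|\le K_F(1+|m-m'|)$ for a finite random $K_F$. Hence $\limsup_{|m|\to\infty}|\varepsilon(m)|/|m|\le K_F/k$ for every $k$.

*Step 2: a divergent moment.* Suppose $\tau=\beta^\top\theta>0$, and scale $Y$ so that $|\beta|=1$. Let
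$$\varphi(m)=w(|m|),\qquad w(r)=e^{r^2/2}(1+r)^{-d-1}.\tag{5}$$
Then $\int\varphi\,dq<\infty$, and $w$ is eventually increasing. Fix a uniformly continuous $f(m)=\beta^\top m+o(|m|)$, and define $\varphi_f$ as for the monotonicity criterion. I show that $\int\varphi_f\,dp=\infty$.

Let $s_y$ be a point of least norm in $\{f\ge y\}$, and put $r(y)=|s_y|$, which tends to infinity with $y$. Evaluating $f$ along the ray through $\beta$ gives $r(y)\le y+o(y)$. Also $y\le f(s_y)=\beta^\top s_y+o\{r(y)\}$. Together these imply $r(y)/y\to1$ and $s_y/y\to\beta$.

Let $\delta=\tau/4$. There are $y_n\to\infty$ with $r(y_n+\delta)\le r(y_n)+2\delta$, since otherwise $r(y)/y$ could not tend to one. Choose $\rho\in(0,\delta]$ so that $f$ changes by at most $\delta$ over distances at most $\rho$. On the ball of radius $\rho$ about $s_{y_n+\delta}$ we have $f\ge y_n$. On that ball, for large $n$,
$$\varphi_f(m)\ge w\{r(y_n)\},\qquad |m|\le r(y_n)+3\delta,\qquad\theta^\top m=\tau y_n+o(y_n).$$
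The density of $p$ is proportional to $\exp(-|m|^2/2+\theta^\top m)$. Integrating over the ball gives
$$\int\varphi_f\,dp\ge\exp\{(\tau-3\delta)y_n+o(y_n)\}\to\infty.$$

*Step 3.* If $D\le0$ almost surely, then $\varphi(M_0)\ge\varphi_F(M_1)$. By Assumption 3 and the first two steps, $\int\varphi\,dq\ge E\int\varphi_F\,dp=\infty$, a contradiction. For $\tau<0$, replace $F$ by $-F$. ∎

### Proof of Proposition 1

In each part, draw $M_1\sim p$ independently of $F$.

(a) Let $Z=(Z_1,Z_2)$ be standard normal, let $\omega=1/(1+|Z|)$, and put
$$F(m)=\beta m+Z_1\cos(\omega m)+Z_2\sin(\omega m).$$
This response has Lipschitz constant at most $|\beta|+1$. Given $|Z|$, the law of $Z$ is rotation invariant, so $F(m)\sim\mathcal N(\beta m,1)$. Taking $M_0=\mp Z_2$ gives $\mathrm{NIE}=\beta\theta\pm c$ with $c=E\{Z_2\sin(\omega Z_2)\}$. This is positive because $|\omega Z_2|<1$.

(b) I use the random staircase of Wilson (2000). Let $R\sim\chi_3$ and $U\sim\mathrm{Unif}(0,1)$ be independent, let $W=2R/\beta$, and put
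$$F(m)=\beta m+R\{1-2\langle m/W+U\rangle\}.$$
This is a nondecreasing step function. The product of $R$ and an independent uniform variable on $(-1,1)$ is distributed as one coordinate of a standard normal vector in $\mathbb R^3$. Hence $F(m)\sim\mathcal N(\beta m,1)$.

Let $J$ be the event that $F$ is constant on $[M_1-1,M_1]$. Its conditional probability given $M_1$ is the constant $\gamma=E(1-1/W)_+>0$, so $J\perp\!\!\!\perp M_1$.

Let $\kappa$ be the Lipschitz constant of the log density, and take $0<\theta\le\gamma e^{-\kappa}$. Then $q\ge e^{-\kappa\theta}p\ge(1-\gamma)p$, so $\tilde q=\{q-(1-\gamma)p\}/\gamma$ is a probability measure. The distribution functions $\tilde Q$ of $\tilde q$ and $P$ of $p$ satisfy
$$0\le\tilde Q(t)-P(t)=\frac{p([t,t+\theta])}{\gamma}\le\frac{\theta e^{\kappa}}{\gamma}\,p([t,t+1])\le P(t+1)-P(t).$$
Therefore $\tilde Q^{-1}\{P(m)\}\in[m-1,m]$. Set $M_0=\tilde Q^{-1}\{P(M_1)\}$ on $J$ and $M_0=M_1$ elsewhere. Then $M_0\sim\gamma\tilde q+(1-\gamma)p=q$ and $D=0$.

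(c) Let $X,V$ be standard normal and $U$ uniform on $(0,1)$, all independent. Put $M_1=(X+\theta_1,V)$ and
$$F(x,v)=\beta_1x+\Phi^{-1}\langle\Phi(v)+U\rangle,$$
with an arbitrary value where the fractional part is zero. Then $F(x,v)\sim\mathcal N(\beta_1x,1)$.

The variable $\xi=\Phi^{-1}\langle\Phi(V)+U\rangle$ is independent of $U$. Hence $V'=\Phi^{-1}\langle\Phi(\xi+\beta_1\theta_1)-U\rangle$ is standard normal, and it is independent of $X$. With $M_0=(X,V')\sim q$,
$$F(M_0)=\beta_1X+\xi+\beta_1\theta_1=F(M_1).\qquad∎$$

### Proof of Theorem 3

*Sufficiency.* Under the sharper null, the sharp null, or $D\le0$, respectively, we have $M_0\in R_F(M_1)$ almost surely on $\{\Delta(F)>0\}$. Assumption 3 then gives
$$\infty>E\varphi(M_0)\ge E\Big[1\{\Delta(F)>0\}\int\varphi_F\,dp_{L_1}\Big].$$
By (3), $\Delta(F)\le0$ almost surely, so $\mathrm{NIE}^{\mathrm R}=E\Delta(F)\le0$. Applying this to $-F$ gives $\mathrm{NIE}^{\mathrm R}\ge0$ under the sharper null, the sharp null, or $D\ge0$, respectively.

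*Necessity.* Suppose the criterion holds. If no $f\in\mathcal F$ has $\Delta(f)>0$, there is nothing to prove. Otherwise, the set of such $f$ is a union of nonempty compact sets $\mathcal K_1,\mathcal K_2,\dots$. Fix one of them, $\mathcal K$, and a number $N\ge2$.

Call a law of $(L_1,F,M_1,M_0)$ *admissible* if:

- $F\in\mathcal K$ and $M_0\in R_F(M_1)$ almost surely;
- the law of $L_1$ is at most $N\lambda$;
- $M_1\mid(L_1,F)\sim p_{L_1}$.

Let $\mathcal Q$ be the set of $M_0$-marginals of admissible laws. Let $\mathcal C$ be the set of probability measures $\rho\le Nq$. Both sets are nonempty and convex, and $\mathcal C$ is weakly compact.

*Step 1: $\mathcal Q\cap\mathcal C=\emptyset$.* Suppose an admissible law has $L_1$-marginal $\lambda'$ and $M_0$-marginal $\rho\le Nq$. Give it population share $1/N$. In the remaining share, set $F=0$, draw $L_1$ from the normalization of $\lambda-\lambda'/N$, draw $M_1$ from $p_{L_1}$, and draw $M_0$ from the normalization of $q-\rho/N$.

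The resulting population has the required marginals, and it satisfies Assumption 3 and the hypothesis of the criterion. Dividing each $F$ by $1+\int|F|\,d(p+q)$ preserves these properties and ensures integrability. But then $\mathrm{NIE}^{\mathrm R}>0$, contradicting the criterion.

*Step 2: $\mathcal Q$ is weakly closed.* Suppose $\rho_k\in\mathcal Q$ converges weakly. The corresponding admissible laws are tight, since $\mathcal K$ is compact and their $L_1$- and $M_1$-marginals are at most $N\lambda$ and $Np$. A subsequential limit inherits the first two admissibility conditions, which are closed. The third says that
$$E\{u(L_1,F)v(M_1)\}=E\{u(L_1,F)\bar v(L_1)\},\qquad\bar v(\ell)=\int v\,dp_\ell,$$
for all bounded continuous $u$ and $v$. This identity also passes to the limit, because $\bar v$ can be approximated in $L^1(\lambda)$ by bounded continuous functions and every $L_1$-marginal is at most $N\lambda$.

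*Step 3: separation.* By the Hahn–Banach theorem, there is a bounded continuous $u$ on $\mathcal M$ with
$$\max_{\rho\in\mathcal C}\int u\,d\rho<\inf_{\rho\in\mathcal Q}\int u\,d\rho.$$
Choose $c$ with $q(u>c)\le1/N\le q(u\ge c)$. Some $\rho\in\mathcal C$ equals $Nq$ on $\{u>c\}$ and puts its remaining mass on $\{u=c\}$. The left side is therefore at least $c+N\int(u-c)_+\,dq$. The right side is at most $c+\inf_{\mathcal Q}\int(u-c)_+\,d\rho$. Thus a positive multiple $\chi$ of $(u-c)_+$ satisfies
$$\int\chi\,dq<1/N,\qquad\int\chi\,d\rho\ge1\quad\text{for all }\rho\in\mathcal Q.\tag{6}$$

Put $H(\ell)=\inf_{f\in\mathcal K}\int\chi_f\,dp_\ell$. I claim that $\lambda(H<1/2)<1/N$. Otherwise, draw $L_1$ from $\lambda$ conditioned on $\{H<1/2\}$. Measurably select $F\in\mathcal K$ within $1/8$ of the infimum $H(L_1)$, and draw $M_1\sim p_{L_1}$. Then select $M_0\in R_F(M_1)$ with $\chi(M_0)\le\chi_F(M_1)+1/8$. This law is admissible and has $E\chi(M_0)\le3/4$, contradicting (6).

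*Step 4: summation.* Let $\chi_{n,j}$ and $H_{n,j}$ correspond to $\mathcal K=\mathcal K_n$ and $N=2^j$, and put
$$\varphi=\sum_{n,j\ge1}2^{-n}\chi_{n,j}.$$
Then $\int\varphi\,dq\le1$. By the Borel–Cantelli lemma, for $\lambda$-almost every $\ell$ and every $n$, $H_{n,j}(\ell)\ge1/2$ for all large $j$. An infimum of a sum is at least the sum of the infima. For such $\ell$ and every $f\in\mathcal K_n$, it follows that
$$\int\varphi_f\,dp_\ell\ge2^{-n}\sum_jH_{n,j}(\ell)=\infty.\qquad∎$$

### Proof of Corollary 1

(a) Since $\varphi_f\le\varphi$, the bound $p_\ell\le N(\ell)q$ rules out (3) at $\ell$. Conversely, suppose $L$ is empty and no bound $p\le Nq$ holds. Choose sets $S_j$ with $p(S_j)>2^jq(S_j)$. Then $\varphi=\sum_j1_{S_j}/p(S_j)$ has a finite integral under $q$ and an infinite integral under $p$.

(b) For the sharp null criterion, $\varphi_f(m)$ depends on $m$ only through $f(m)$. Hence $\int\varphi_f\,dp\le C\int\varphi_f\,dq\le C\int\varphi\,dq$, which rules out (3). ∎

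### Proof of Theorem 4

Take $\mu=0$ and $\Sigma_0=I$ by an affine change of variables. In (3) it suffices to consider $f(m)=b^\top m$ with $|b|=1$ and $b^\top\theta>0$.

Take $\varphi$ from (5). For the monotonicity criterion, $\varphi_f(m)=w(b^\top m)$ when $b^\top m$ is large. Under $p_\ell$, $b^\top M$ is normal with mean $b^\top\nu(\ell)$ and variance $b^\top\Sigma_1b$. The integral in (3) thus diverges if this variance exceeds one, or if it equals one and the mean is positive. When $L$ is empty, that mean is $b^\top\theta>0$. This proves that all three criteria hold when $\Sigma_1-I$ is positive semidefinite in (a), or positive definite in (b).

Suppose $L$ is empty and $\Sigma_1-I$ is not positive semidefinite. The cone $\{b:b^\top\Sigma_1b<|b|^2\}$ is nonempty, open, and symmetric, so it contains a unit vector with $b^\top\theta>0$. The density ratio of $\mathcal N(b^\top\theta,b^\top\Sigma_1b)$ to $\mathcal N(0,1)$ is bounded. By Corollary 1(b), the sharp null criterion fails, and so does the monotonicity criterion.

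Finally, rotate so that $\Sigma_1=\mathrm{diag}(s_1,\dots,s_d)$. The density ratio of $\mathcal N(\nu,\Sigma_1)$ to $\mathcal N(0,I)$ is bounded exactly when each $j$ has either $s_j<1$, or $s_j=1$ and $\nu_j=0$. Corollary 1(a) gives the remaining claims. ∎

### Proof of Theorem 5

Take $\mu=0$ and $\Sigma=I$. If $\psi'$ is bounded, then $p\le\exp(|\theta|\sup\psi')\,q$, and all criteria fail by Corollary 1(a).

Otherwise, $\psi'$ is eventually nondecreasing and tends to infinity. The continuous density ratio $dp/dq$ equals $\exp\{\psi(r)-\psi(r-|\theta|)\}$ at $r\theta/|\theta|$ for $r>|\theta|$. This is unbounded, so the sharper null criterion holds. For large $r$ we also have $\psi(s)\ge\psi(r)+s-r$ for all $s\ge r$, and therefore
$$\Pr(|Z|\ge r)\le Cr^{d-1}e^{-\psi(r)}.\tag{7}$$

*Case 1: $d=1$, or $\psi'(r)$ is not $O(\log r)$.* Fix $c>0$. The ball of radius $c/4$ about $(r-3c/4,0,\dots,0)$ lies in $\{z_1\ge r-c,\ |z|\le r-c/2\}$. With (7), this gives, for large $r$,
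$$\frac{\Pr(|Z|\ge r)}{\Pr(Z_1\ge r-c)}\le C_c\,r^{d-1}\exp\Big\{-\frac c2\,\psi'(r-c/2)\Big\}.$$
The right side has lower limit zero. We may therefore choose $r_j>0$ with $\Pr(|Z|\ge r_j)\le2^{-j}v_j$, where $v_j=\Pr(Z_1\ge r_j-1/j)$.

The function $\varphi(m)=\sum_j1\{|m|\ge r_j\}/v_j$ is $q$-integrable. For $f(m)=b^\top m$ with $|b|=1$, the monotonicity version of $\varphi_f$ satisfies
$$\varphi_f(m)\ge\sum_j1\{b^\top m\ge r_j\}/v_j.$$
Every term with $1/j\le b^\top\theta$ has $p$-integral at least one. Hence (3) holds, and all three criteria are satisfied.

*Case 2: $d\ge2$ and $\psi'(r)\le\kappa\log r$ for large $r$.* Let $g$ be the density of $Z_1$. It is bounded, even, and nonincreasing in $|t|$. For large $t$,
$$g(t)\le e^{-\psi(t)}\int_{\mathbb R^{d-1}}e^{-(\sqrt{t^2+|v|^2}-t)}\,dv\le Ct^{(d-1)/2}e^{-\psi(t)},$$
because $\sqrt{t^2+|v|^2}-t\ge\min(|v|^2/t,|v|)/3$.

Put $c=(d-1)/(2\kappa)$. Draw $b$ uniformly from the nonempty relatively open set $\{|b|=1:0<b^\top\theta<c\}$, independently of $M_1\sim p$. Given $b$, the variable $T=b^\top M_1$ has density $g(t-b^\top\theta)$.

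Fix a large $r_0$. If $|T|>r_0$, set $X=Tb$. Otherwise, set $X=Tb+V$, where $V$ is drawn uniformly from the unit ball of $b^\perp$. In both cases $b^\top X=b^\top M_1$.

The case $|T|\le r_0$ contributes a bounded density on a bounded set to the law of $X$. By polar coordinates, the other case contributes, at radius $r>r_0$, a density at most
$$Cr^{-(d-1)}g(r-c)\le Cr^{-(d-1)/2}e^{-\psi(r-c)}\le Cr^{\kappa c-(d-1)/2}e^{-\psi(r)}=Ce^{-\psi(r)}.$$
Thus the law of $X$ is at most $Cq$. Put $F(m)=b^\top m$. For every $q$-integrable $\varphi$, the sharp null version of $\varphi_F$ satisfies
$$E\int\varphi_F\,dp\le E\varphi(X)<\infty.$$
Since $\Delta(F)>0$ almost surely, (3) fails. By Theorem 3 the sharp null criterion fails, and so does the monotonicity criterion. ∎

### Proof of Corollary 2

For normal $Z$, $\psi'(r)$ is proportional to $r$, and Theorem 5 applies. For non-normal $Z$, the Lévy measure is nonzero. Theorem 26.1 of Sato (1999) then states that $e^{\alpha r\log r}\Pr(|Z|>r)\to\infty$ for all sufficiently large $\alpha$.

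If $\psi'$ is bounded, the criterion fails by Theorem 5. Otherwise, (7) gives $\psi(r)=O(r\log r)$. Since $r\psi'(r)\le\psi(2r)-\psi(r)$ for large $r$, we obtain $\psi'(r)=O(\log r)$, and the criterion again fails. ∎

### Proof of Proposition 2

If $B\ne0$ and $D=0$, then $M_0=M_1$. Hence
$$\pi p(S)=\Pr(B\ne0,M_1\in S)\le\Pr(D\ne0)+q(S).$$

For attainment, regard $p$ and $q$ as densities with respect to a common measure. Give each person with $B\ne0$ the value $M_0=M_1$ with probability $\min[1,q(M_1)/\{\pi p(M_1)\}]$. This uses the part $\min(\pi p,q)$ of $q$. Draw everyone else's $M_0$ from the normalized remainder of $q$. Then $M_0\sim q$, and
$$\Pr(D\ne0)\le\int(\pi p-q)_+=\sup_S\{\pi p(S)-q(S)\}.\qquad∎$$
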